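# Inconsistency of Gaussian Process Regression with Heteroscedastic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process regression is usually run with a single noise level, which is learned from the marginal likelihood together with the amplitude and the lengthscale. This paper asks whether the posterior mean still converges to the regression function when the true noise variance depends on the input. We show that it need not. With the ratio of amplitude to noise capped by an arbitrary constant, we give a criterion that decides consistency up to a borderline case. It covers any bounded input density, any square-integrable response, and both maximum marginal likelihood and hierarchical Bayes. A constant variance always gives consistency. In contrast, every non-constant continuous positive variance on a cube gives inconsistency for some smooth positive input density. For Gaussian inputs and noise standard deviation $|x|^q$, consistency holds for all regression functions exactly when $q\le 1$.

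## I. Introduction

Heteroscedastic noise is commonly regarded as a problem for error bars and not for point predictions. Kernel ridge regression with suitable regularization is consistent without any assumption of constant variance [1], and the posterior mean of a Gaussian process (GP) is a kernel ridge estimate [2]. One may therefore expect a standard GP to learn the correct mean, so that heteroscedastic models [3] are needed only for efficiency and calibration. However, the hyperparameters of a GP are chosen by the marginal likelihood, which also scores the error bars. In this paper, we determine when this choice prevents the mean from converging.

With correctly specified noise, learned hyperparameters are known to give adaptive convergence rates [4], [5]. General results for misspecified posteriors require entropy conditions that control the complexity of the model in advance [6]. For uniform inputs on a growing domain, maximum likelihood targets a Kullback–Leibler divergence and not the prediction error [7]. For noiseless data, the estimated lengthscale can be infinite [8].

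Bayesian inference can be inconsistent under misspecification, as proved in [9] for a specially constructed classification problem. Closest to our question, Grünwald and van Ommen [10] showed empirically that heteroscedastic noise can make Bayesian linear regression overfit. Related experiments for the lasso and the horseshoe appear in [11]. The main examples in these two works place half of the data at one noiseless point. To our knowledge, it has remained open whether standard GP regression is consistent under ordinary heteroscedastic noise.

Many features that carry no signal can act as an implicit ridge penalty [12], [13]. A GP with a very short lengthscale supplies such features. We will see that their effect depends on the local density of the inputs, so the marginal likelihood can use them as a second noise level.

**Contributions:** Theorem 1 reduces consistency to the sign of a deterministic function of two variables. It shows that failure comes with a lengthscale of order $n^{-1/d}$, and that a vanishing lower limit on the lengthscale restores consistency. Theorem 2 gives explicit conditions that do not depend on the kernel, and shows that arbitrarily mild heteroscedasticity can cause failure. Corollary 1 gives exact thresholds for Gaussian inputs.

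## II. Problem Statement

### A. Data generation

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)\in\mathbb R^d\times\mathbb R$. The input $X$ has a bounded density $\rho$, and $\mathbb EY^2<\infty$. We write
$$Y_i=f(X_i)+\xi_i,\qquad \mathbb E[\xi_i\mid X_i]=0,\qquad \mathbb E[\xi_i^2\mid X_i]=v(X_i),$$
and assume $\bar v=\mathbb Ev(X)>0$. The vectors of responses and noise values are $\mathbf y$ and $\boldsymbol\xi$. For a function $\varphi$, the bold symbol $\boldsymbol\varphi$ denotes $(\varphi(X_i))_{i\le n}$.

### B. Misspecified model

The kernel $k:\mathbb R^d\to[0,1]$ is continuous and integrable, with $k(0)=1$ and $1-k(x)\le C|x|^\gamma$ for some $C,\gamma>0$. Both $k$ and its Fourier transform are nonnegative, nonincreasing functions of the Euclidean norm. The squared exponential kernel and all Matérn kernels qualify, being scale mixtures of Gaussians.

The model assumes independent $\mathcal N(0,\sigma^2)$ noise, and gives the regression function a centered GP prior with covariance
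$$\sigma^2g\,k\big((x-x')/\ell\big).$$
The noise level $\sigma^2$ and the lengthscale $\ell$ range over $(0,\infty)$. The relative amplitude $g$ ranges over $(0,G]$, where $G<\infty$ is arbitrary. This cap corresponds to the usual lower limit on the nugget.

We put $L=n\ell^d$ and use the parameter $\theta=(g,L)\in\Theta=(0,G]\times(0,\infty)$. Let
$$K=K_L=\big[k((X_i-X_j)/\ell)\big]_{i,j\le n},\qquad M=(I+gK)^{-1}.$$
Given the hyperparameters, the posterior mean is
$$\hat f_\theta(x)=g\sum_{i}k\big((x-X_i)/\ell\big)(M\mathbf y)_i .$$
We may maximize the marginal likelihood over $\sigma^2$, or integrate it against $d\sigma^2/\sigma^2$. Both give a quantity proportional to $e^{-n\Lambda_n(\theta)/2}$, where
$$\Lambda_n(\theta)=\log\frac{\mathbf y^{\mathrm T}M\mathbf y}{n\bar v}+\frac1n\log\det(I+gK).\tag{1}$$
The constant $\bar v$ only fixes the origin of $\Lambda_n$. We consider two estimators $\hat f$:

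- **Maximum marginal likelihood** returns $\hat f_{\hat\theta}$, for any $\hat\theta$ with $\Lambda_n(\hat\theta)\le\inf_\Theta\Lambda_n+o_P(1)$.
- **Hierarchical Bayes** returns the posterior average of $\hat f_\theta$. Here $\sigma^2$ has the prior $d\sigma^2/\sigma^2$, and $g$ and $\ell$ have independent priors with continuous positive densities. The density $\pi$ of $\ell$ satisfies $\ell^d\log\pi(\ell)\to0$ as $\ell\to0$, as gamma, log-normal and half-Cauchy densities do.

Unless stated otherwise, our results hold for both estimators.

### C. Generalization error

We measure the error at a new input by
$$J_n=\int|\hat f(x)-f(x)|\,\rho(x)\,dx .$$
We call $\hat f$ *consistent* if $J_n\to0$ in probability. We call it *inconsistent* if $\mathbb P(J_n\ge\eta)\to1$ for some $\eta>0$. The excess squared risk is at least $J_n^2$. If $|f|\le B$ and predictions are clipped to $[-B,B]$, it is at most $2BJ_n$.

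**Remark 1** *(Two noise levels).* Where the inputs are far apart relative to $\ell$, the matrix $K$ is close to the identity. There the GP predicts almost nothing and raises the model variance to $\sigma^2(1+g)$. Where the inputs are crowded, $K$ has low effective rank and the predictive variance stays near $\sigma^2$. Thus a lengthscale of order $n^{-1/d}$ lets a homoscedastic model assign more noise to sparsely sampled regions.

## III. Consistency Criterion

For $n$ uniform points in $[0,1]^d$ and $L=t$, define the limits in probability
$$a(g,t)=\lim\frac{\operatorname{tr}M}{n},\qquad b(g,t)=\lim\frac{\log\det(I+gK)}{n},\qquad c(g,t)=\lim\frac{\mathbf 1^{\mathrm T}M\mathbf 1}{n}.$$
They exist by Lemma 1 and depend only on the kernel. For a general distribution, put
$$\Lambda(g,L)=\log\frac{\mathbb E\big[v(X)\,a(g,L\rho(X))+f(X)^2\,c(g,L\rho(X))\big]}{\bar v}+\mathbb E\,b(g,L\rho(X)).\tag{2}$$

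**Theorem 1.**

1. *If $\Lambda>0$ on $\Theta$, then $\hat f$ is consistent.*
2. *If $\Lambda(\theta)<0$ for some $\theta\in\Theta$, then $\hat f$ is inconsistent. Moreover, the maximum marginal likelihood lengthscale satisfies $\mathbb P(\eta\le n\hat\ell^d\le1/\eta)\to1$ for some $\eta>0$.*
3. *Let $\ell_n\to0$ and $n\ell_n^d\to\infty$. Maximum marginal likelihood restricted to $\ell\ge\ell_n$ is consistent, whatever the sign of $\Lambda$.*

Proof: See Appendix B.

The sign of $\Lambda$ can often be found without evaluating $a$, $b$ and $c$. Let $\tilde X$ have the noise-weighted density $v\rho/\bar v$, and let $U$ be uniform on $[0,1]$ and independent of $X$. Define
$$\tilde R=\rho(\tilde X),\qquad R=U\rho(X).$$

**Theorem 2.**

1. *If $\mathbb P(\tilde R>s)\ge\mathbb P(R>s)$ for all $s$, then $\hat f$ is consistent for every $f$.*
2. *Suppose that $\mathbb E\tilde R<\mathbb ER$, that is,*
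$$\mathbb E[v(X)\rho(X)]<\tfrac12\,\mathbb E[v(X)]\;\mathbb E[\rho(X)].\tag{3}$$
*Then $\hat f$ is inconsistent whenever $\mathbb Ef(X)^2$ is below a positive constant depending on $\rho$, $v$, $k$ and $G$.*
3. *Let $f$ and $v>0$ be continuous on $[0,1]^d$. Suppose that $f(x_1)=0$ at some point with $v(x_1)>\min v$. Then there is a smooth, strictly positive density on $[0,1]^d$ for which $\hat f$ is inconsistent.*

Proof: See Appendix C.

These results have the following consequences:

1) The first condition of Theorem 2 holds if $v$ is constant, and also if the inputs are uniform on some set. Failure therefore requires both non-constant noise and non-uniform inputs.

2) Take $f=0$ in part 3. It follows that a continuous positive variance on the cube gives consistency for all $\rho$ and $f$ **if and only if it is constant**. Gaussian noise whose variance changes by one percent is enough for failure.

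**Remark 2.** In contrast to the experiments in [10], [11], Theorem 2 proves that the error persists as $n\to\infty$. It needs no atoms and no noiseless observations, and the noise level is learned. Lower bounds for kernel estimators that overfit by construction are given in [14], [15]. Here, overfitting is selected by the marginal likelihood, although consistent hyperparameters are available to it.

## IV. Examples

The examples below are analytical and involve no simulation.

### A. Gaussian inputs

**Corollary 1.** *Let $X\sim\mathcal N(0,I_d)$.*

1. *Let $v(x)=|x|^{2q}$ with $q\ge0$. If $q\le1$, then $\hat f$ is consistent for every $f$. If $q>1$, it is inconsistent whenever $\mathbb Ef(X)^2$ is small enough.*
2. *Let $k$ be the squared exponential kernel and $v(x)=\exp(w^{\mathrm T}x)$. For every $w\neq0$, $\hat f$ is inconsistent whenever $\mathbb Ef(X)^2$ is small enough.*

Proof: See Appendix D.

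The threshold $q=1$ does not depend on the dimension, the kernel or $G$. Part 2 shows that the log-linear variance model has no safe nonzero slope, although the limiting error may be very small.

### B. Trade-off between the noise profile and the input density

Take extrema over $\{\rho>0\}$, and suppose that
$$\frac{\inf v}{\sup v}+\frac{\inf\rho}{\sup\rho}\ge1 .$$
For $s<\inf\rho$ we have $\mathbb P(\tilde R>s)=1$. For the remaining $s$,
$$\mathbb P(\tilde R>s)-\mathbb P(R>s)=\mathbb E\Big[\Big(\frac{v(X)}{\bar v}-1+\frac{s}{\rho(X)}\Big)\mathbb 1\{\rho(X)>s\}\Big]\ge0 .$$
Hence $\hat f$ is consistent. In particular, both $v$ and $\rho$ may vary by a factor of two.

With larger variation, failure also occurs for strong signals. Let $X$ be uniform on $[0,\delta]$ or on $[1,2]$, each with probability $1/2$, and let the noise variances there be $1$ and $9$. Let $f$ be bounded, with $m=\int_1^2f^2$. The limits (5) and (6) in Appendix A give
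$$\lim_{L\to0}\lim_{\delta\to0}\Lambda(g,L)=\log\frac{1+(9+m)/(1+g)}{10}+\frac12\log(1+g).$$
At $g=8+m$ this equals $\log(\sqrt{9+m}/5)$. So if $G\ge24$ and $m<16$, then $\hat f$ is inconsistent for all small $\delta$. For comparison, the mean noise variance is $5$.

## V. Conclusions

Learning the hyperparameters of a GP from the marginal likelihood can prevent the posterior mean from converging, even under arbitrarily mild heteroscedasticity. The outcome is governed by how the noise variance is aligned with the input density.

Theorem 1 leaves undecided the borderline case where $\Lambda\ge0$ has a zero in $\Theta$. It also assumes $G<\infty$. Without the cap, inequality (7) still shows that a negative value of $\Lambda$ keeps the in-sample error $\|\hat{\mathbf f}-\mathbf f\|^2/n$ of maximum marginal likelihood away from zero. We have not proved the corresponding statement for $J_n$.

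## Appendix

"With high probability" means with probability tending to one. Put $\kappa=\int k$ and $\kappa_2=\int k^2$. Let $\|\cdot\|_L$ be the norm of the reproducing kernel Hilbert space of $k_L(x,x')=k((x-x')/\ell)$.

The Fourier transform of $k(\cdot/\ell)$ is $\ell^d\hat k(\ell\omega)\le\kappa L/n$, and $\hat k(\ell\omega)$ is nonincreasing in $\ell$. Hence, for $L\le L'$,
$$K_{L'}\preceq\frac{L'}{L}K_L,\qquad\|\varphi\|_L^2\le\frac{L'}{L}\|\varphi\|_{L'}^2,\qquad\int\varphi^2\rho\le\frac{\kappa\|\rho\|_\infty L}{n}\|\varphi\|_L^2.\tag{4}$$

The function $\hat f_\theta$ minimizes $\|\mathbf y-\boldsymbol\varphi\|^2+\|\varphi\|_L^2/g$. The minimum is $\mathbf y^{\mathrm T}M\mathbf y$, and the fitted vector is $(I-M)\mathbf y$. In particular,
$$\|\hat f_\theta\|_\infty^2\le\|\hat f_\theta\|_L^2\le g\|\mathbf y\|^2,\qquad\|\hat{\mathbf f}_\theta\|\le\|\mathbf y\|.$$

### A. Auxiliary lemmas

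The first lemma uses the moment method for Euclidean random matrices, as in [16]. We set $K_0=I$.

**Lemma 1.** *There are probability measures $\alpha_t,\chi_t$ on $[0,\infty)$ such that*
$$a=\int\frac{d\alpha_t(\lambda)}{1+g\lambda},\qquad b=\int\log(1+g\lambda)\,d\alpha_t(\lambda),\qquad c=\int\frac{d\chi_t(\lambda)}{1+g\lambda}.$$
*These functions are continuous on $[0,\infty)^2$. The measure $\alpha_t$ has mean $1$ and variance $\kappa_2t$. For every $L_0$, uniformly on $[0,G]\times[0,L_0]$ and in probability,*
$$\frac{\operatorname{tr}M}{n}\to\mathbb Ea,\qquad\frac{\log\det(I+gK)}n\to\mathbb Eb,\qquad\frac{\mathbf y^{\mathrm T}M\mathbf y}{n}\to\mathbb E[va+f^2c],$$
*where $a,b,c$ are evaluated at $(g,L\rho(X))$. Consequently $\Lambda_n\to\Lambda$ in the same sense.*

*Proof.* Assume first that $Y$ is bounded, and expand
$$\mathbf y^{\mathrm T}K^m\mathbf y=\sum_{i_0,\dots,i_m}Y_{i_0}Y_{i_m}\prod_{j=1}^mK_{i_{j-1}i_j}.$$
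Group the terms by the partition $P$ of $\{0,\dots,m\}$ that records equal indices. Let $P$ have $r$ blocks, and let $B(j)$ be the block of $j$. Attach a variable $z_B\in\mathbb R^d$ to each block, fix $z_{B(0)}=0$, and put
$$\beta_P=\int\prod_{j=1}^mk(z_{B(j)}-z_{B(j-1)})\,dz\le\kappa^{r-1}.$$
The bound follows by keeping only the factors along a spanning tree.

There are $(1+o(1))n^r$ terms of type $P$. Substitute $X_B=x+\ell z_B$ in their expectation. The functions $\rho$, $f\rho$ and $(v+f^2)\rho$ are bounded and integrable. By continuity of translation in $L^1$ and dominated convergence, the expected contribution of $P$, divided by $n$, tends to
$$\beta_P\,\mathbb E\big[h_P(X)(L\rho(X))^{r-1}\big].$$
Here $h_P=v+f^2$ if $B(0)=B(m)$, and $h_P=f^2$ otherwise.

Terms with no common index are independent. Two terms with a common index form a connected graph, so the spanning tree bound shows that all covariances sum to $O(n)$. Define
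$$p_m(t)=\sum_{P:\,B(0)=B(m)}\beta_Pt^{r-1},\qquad q_m(t)=\sum_P\beta_Pt^{r-1}.$$
The same argument applies to the trace, and we obtain, in probability,
$$\frac{\mathbf y^{\mathrm T}K^m\mathbf y}{n}\to\mathbb E\big[v\,p_m(L\rho)+f^2q_m(L\rho)\big],\qquad\frac{\operatorname{tr}K^m}{n}\to\mathbb E\,p_m(L\rho).$$

Both limits are uniform over $L\in[0,L_0]$. Indeed, the entries of $K_L$ are nondecreasing in $L$. So for $Y\ge0$ the left sides are monotone functions with continuous limits. For general bounded $Y$, write the quadratic form in $\mathbf y$ as twice the sum of the forms in $\mathbf y_+$ and $\mathbf y_-$, minus the form in $|\mathbf y|$.

Uniform inputs and $Y\equiv1$ show that $(p_m(t))_m$ and $(q_m(t))_m$ are limits of moment sequences of probability measures on $[0,\infty)$. They are therefore the moments of measures $\alpha_t$ and $\chi_t$. Since
$$p_m(t)\le q_m(t)\le(m+1)!\max(1,\kappa t)^m,$$
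these measures, and their mixtures over bounded $t$, are determined by their moments. They are weakly continuous in $t$, because the moments are polynomials. Also $p_1=1$ and $p_2=1+\kappa_2t$.

Every subsequence has a further subsequence along which all the uniform moment limits hold almost surely. Along it, let $(g_n,L_n)\to(g,L)$ be arbitrary. The empirical spectral measure of $K_{L_n}$ converges weakly to $\mathbb E\alpha_{L\rho}$. Its spectral measure at $\mathbf y/\sqrt n$ converges weakly to $\mathbb E[v\alpha_{L\rho}+f^2\chi_{L\rho}]$. Second moments stay bounded, so the integrals of $(1+g_n\lambda)^{-1}$ and $\log(1+g_n\lambda)$ converge. This proves the uniform convergence, and the same reasoning gives continuity of $a,b,c$.

For unbounded $Y$, truncate. The map $\mathbf y\mapsto(\mathbf y^{\mathrm T}M\mathbf y)^{1/2}$ is 1-Lipschitz for every $\theta$, and the truncated versions of $v$ and $f^2$ converge in $L^1(\rho)$. Finally, Jensen's inequality gives $a\ge1/(1+G)$, so we may take logarithms. ∎

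**Lemma 2.** *We have*
$$\lim_{L_0\to\infty}\limsup_{n\to\infty}\frac1n\,\mathbb E\sup_{g\le G,\;L\ge L_0}\Big[\log\det(I+gK)+\boldsymbol\xi^{\mathrm T}(I-M)\boldsymbol\xi\Big]=0 .$$

*Proof.* Fix $\delta>0$ and a cube of probability at least $1-\delta$. Split it into at most $\delta n$ subcubes of diameter $O_\delta(n^{-1/d})$. Group the sample by subcube, with each point outside the cube forming its own group.

Let $\Pi$ be the projection of $\mathbb R^n$ that averages within groups, and let $Q=I-\Pi$. The rank $D$ of $\Pi$ satisfies $\mathbb ED\le2\delta n$. The entry $(QK_LQ)_{ii}$ is the squared distance from $k_L(X_i,\cdot)$ to the mean of these functions over its group. Hence
$$(QK_LQ)_{ii}\le C_\delta L^{-\gamma/d}.$$

Fischer's determinant inequality, the AM–GM inequality and $\operatorname{tr}K=n$ give
$$\frac1n\log\det(I+gK)\le\frac Dn\log\Big(1+\frac{Gn}{D}\Big)+GC_\delta L_0^{-\gamma/d}.$$
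By concavity, the first term has expectation at most $2\delta\log(1+G/(2\delta))$.

Since $0\preceq I-M\preceq I$ and $I-M\preceq GK$, the first part of (4) gives, for all $L\ge L_0$,
$$\boldsymbol\xi^{\mathrm T}(I-M)\boldsymbol\xi\le2\|\Pi\boldsymbol\xi\|^2+4G\sum_{j\ge0}\boldsymbol\xi^{\mathrm T}QK_{2^jL_0}Q\boldsymbol\xi .$$
The sum has expectation at most $n\bar vC_\delta\sum_j(2^jL_0)^{-\gamma/d}$. Moreover,
$$\mathbb E\|\Pi\boldsymbol\xi\|^2=\mathbb E\sum_i\Pi_{ii}v(X_i)\le2\sqrt\delta\,n+n\,\mathbb E\big[v(X)\mathbb 1\{v(X)>\delta^{-1/2}\}\big].$$
Let $L_0\to\infty$ and then $\delta\to0$. ∎

We record the extreme values of $a,b,c$. Always $a,c\le1$ and $e^{-b}\le a$, while $0\le b\le\log(1+g)$. Both $\alpha_0$ and $\chi_0$ are the unit mass at $1$, so
$$a(g,0)=c(g,0)=\frac1{1+g},\qquad b(g,0)=\log(1+g).\tag{5}$$
Lemma 2, applied to uniform inputs, gives $b(G,t)\to0$ as $t\to\infty$. The measure $\chi_t$ has mean $1+\kappa t$ and second moment $\kappa^2t^2+O(t)$, so it escapes to infinity. Thus, for $0<g\le G$,
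$$a(g,t)\to1,\qquad b(g,t)\to0,\qquad c(g,t)\to0\qquad(t\to\infty).\tag{6}$$

The next bound is of the type used for kernel learning in [17].

**Lemma 3.** *For every $\delta>0$,*
$$\mathbb E\sup_{L>0,\;\|\varphi\|_L^2\le\delta n}\Big(\int|\varphi-f|\rho-\frac1n\sum_i|\varphi(X_i)-f(X_i)|\Big)_+\le13\sqrt\delta+o(1).$$

*Proof.* Let $\mathbf s$ be a vector of independent random signs. Order the pairs $i<j$ by increasing distance $|X_i-X_j|$. Let $S$ be the largest absolute partial sum of the products $s_is_j$ in this order. Summation by parts gives $\mathbf s^{\mathrm T}K_L\mathbf s\le n+2S$ for all $L$.

Pad the list with zeros to a length $N\le n^2$ that is a power of two. Bonami's inequality [18] states that $\mathbb EZ^4\le81(\mathbb EZ^2)^2$ for a polynomial $Z$ of degree two in random signs. So the largest absolute sum over the $2^j$ dyadic blocks of length $N2^{-j}$ has expectation at most $3\sqrt N\,2^{-j/4}$. A partial sum uses at most one block of each length, whence $\mathbb ES\le19n$.

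By symmetrization and contraction [19], the expected supremum without the positive part is at most
$$\frac2n\,\mathbb E\sup_L\sqrt{\delta n\,\mathbf s^{\mathrm T}K_L\mathbf s}\le2\sqrt{39\delta}.$$
The class contains $\varphi=0$, so the negative part of the supremum has expectation $o(1)$ by the law of large numbers. ∎

**Lemma 4.** *Fix $L_1,B,\eta>0$. There is $\eta'>0$ such that, with high probability, every $\varphi$ with*
$$\|\varphi\|_{L_1}^2\le Bn,\qquad\|\boldsymbol\varphi\|^2\le Bn,\qquad\boldsymbol\xi^{\mathrm T}\boldsymbol\varphi\ge\eta n$$
*satisfies $\int|\varphi-f|\rho\ge\eta'$.*

*Proof.* Put $\varepsilon=\eta/(10\sqrt B)$. Truncate $\xi_i$ and center it given $X_i$. This yields $\zeta_i$ with $\mathbb E[\zeta_i\mid X_i]=0$, $|\zeta_i|\le T$ and $\mathbb E(\xi_i-\zeta_i)^2<\varepsilon^2$, for some constant $T$.

Tile $\mathbb R^d$ by cubes of volume $\tau/n$, where $\tau\le1$. Call a cube heavy if its probability is at least $\tau^2/n$. Let $\mathcal I$ index the sample points that are alone in a heavy cube. For every $r>0$,
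$$\mathbb P(1\notin\mathcal I)\le\tau\|\rho\|_\infty+\tau(2r+2)^d+\mathbb P(X\notin[-r,r]^d).$$
Moving one point changes $|\mathcal I|$ by at most two. For small $\tau$, the bounded differences inequality therefore gives $T^2(n-|\mathcal I|)\le\varepsilon^2n$ with high probability. Also $\|\boldsymbol\xi-\boldsymbol\zeta\|^2\le\varepsilon^2n$ with high probability. By Cauchy–Schwarz,
$$\sum_{i\in\mathcal I}\zeta_i\varphi(X_i)\ge(\eta-2\varepsilon\sqrt B)\,n .$$

Let $\bar\varphi(x)$ denote the $\rho$-average of $\varphi$ over the cube containing $x$. Then $(\varphi-\bar\varphi)(X_i)=\langle\varphi,e_i\rangle_{L_1}$, where $e_i$ is $k_{L_1}(X_i,\cdot)$ minus the $\rho$-average of $k_{L_1}(x,\cdot)$ over that cube. Since $\|e_i\|_{L_1}^2=O((\tau/L_1)^{\gamma/d})$, we may also assume $T\|e_i\|_{L_1}\le\varepsilon$.

The diagonal terms of $\|\sum_{\mathcal I}\zeta_ie_i\|_{L_1}^2$ sum to at most $\varepsilon^2n$. The set $\mathcal I$ depends only on the inputs, so the off-diagonal sum has mean zero and variance at most $2T^4n^2\,\mathbb E\langle e_1,e_2\rangle^2$. This is $o(n^2)$, because $\langle e_1,e_2\rangle$ is bounded and tends to zero whenever $X_1\ne X_2$. Hence, with high probability and for all admissible $\varphi$,
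$$\Big|\sum_{i\in\mathcal I}\zeta_i(\varphi-\bar\varphi)(X_i)\Big|\le2\varepsilon\sqrt B\,n .$$

The sum $\sum_{\mathcal I}\zeta_i\bar f(X_i)$ has mean zero and variance at most $T^2n\,\mathbb Ef(X)^2$. Combining these bounds gives
$$\frac{\eta n}2\le\sum_{i\in\mathcal I}\zeta_i(\bar\varphi-\bar f)(X_i)\le\frac{Tn}{\tau^2}\int|\varphi-f|\rho .$$
The last step uses that the cubes involved are distinct and heavy. ∎

### B. Proof of Theorem 1

The function $\Lambda$ is continuous on $[0,G]\times[0,\infty)$. Where $gL=0$, it equals $\log(1+\mathbb Ef(X)^2/\bar v)$. By (6) and dominated convergence, $\Lambda(G,L)\to0$ as $L\to\infty$. Thus $\Lambda^*=\inf_\Theta\Lambda\le0$.

*Reduction to near-minimizers.* For $\varepsilon>0$, let
$$\Theta_n(\varepsilon)=\{\theta\in\Theta:\Lambda_n(\theta)\le\Lambda^*+\varepsilon\}.$$
Choose a nondegenerate compact rectangle in $\Theta$ on which $\Lambda\le\Lambda^*+\varepsilon/3$. By Lemma 1, with high probability $\Lambda_n\le\Lambda^*+\varepsilon/2$ on it. Hence $\hat\theta\in\Theta_n(\varepsilon)$ with high probability.

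The rectangle has prior mass $e^{-o(n)}$, so the posterior mass outside $\Theta_n(\varepsilon)$ is at most $e^{-n\varepsilon/4+o(n)}$. Recall that $\|\hat f_\theta\|_\infty\le\sqrt G\|\mathbf y\|$. Both estimators are therefore, up to $o_P(1)$ in supremum norm, averages of $\hat f_\theta$ over $\Theta_n(\varepsilon)$.

*A basic inequality.* Write $\varphi=\hat f_\theta$. Expand $\mathbf y^{\mathrm T}M\mathbf y=\|\mathbf y-\boldsymbol\varphi\|^2+\|\varphi\|_L^2/g$, and use that the log-determinant in (1) is nonnegative. This gives
$$\|\boldsymbol\varphi-\mathbf f\|^2+\frac{\|\varphi\|_L^2}{g}-2\boldsymbol\xi^{\mathrm T}\boldsymbol\varphi\le n\bar v\big(e^{\Lambda_n(\theta)}-1\big)+o_P(n).\tag{7}$$
The remainder is $n\bar v-\|\boldsymbol\xi\|^2-2\boldsymbol\xi^{\mathrm T}\mathbf f$, which does not depend on $\theta$. In addition,
$$|\boldsymbol\xi^{\mathrm T}\boldsymbol\varphi|\le\|\mathbf y\|\big(\boldsymbol\xi^{\mathrm T}(I-M)\boldsymbol\xi\big)^{1/2}.\tag{8}$$

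*Part 1.* Here $\Lambda^*=0$. Fix $\delta\in(0,1)$. By (8) and Lemma 2, there is $L_0$ such that, with probability at least $1-\delta-o(1)$, we have $2|\boldsymbol\xi^{\mathrm T}\boldsymbol\varphi|\le\delta n$ whenever $L\ge L_0$. Take $\varepsilon$ with $\bar v(e^\varepsilon-1)<\delta$.

For $\theta\in\Theta_n(\varepsilon)$ with $L\ge L_0$, inequality (7) gives
$$\|\boldsymbol\varphi-\mathbf f\|^2\le2\delta n,\qquad\|\varphi\|_L^2\le2G\delta n .$$
By Lemma 3 and Markov's inequality, all these $\varphi$ satisfy $\int|\varphi-f|\rho\le\sqrt{2\delta}+\delta^{1/4}$, outside an event of probability $O(\delta^{1/4})+o(1)$.

For $\theta\in\Theta_n(\varepsilon)$ with $L\le L_0$, Lemma 1 gives $\Lambda(\theta)\le2\varepsilon$ with high probability. If $\mathbb Ef(X)^2>0$, then $\Lambda$ has a positive minimum on $[0,G]\times[0,L_0]$, so no such $\theta$ exists for small $\varepsilon$. If $f(X)=0$ almost surely, compactness gives $gL\le\delta$ for small $\varepsilon$. Then (4) yields
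$$\int(\varphi-f)^2\rho\le\kappa\|\rho\|_\infty\,\delta\,\|\mathbf y\|^2/n .$$
The error is convex in $\varphi$ and $\delta$ is arbitrary, so $J_n\to0$ in probability.

*Part 2.* Take $\varepsilon=|\Lambda^*|/2$. By (7), with high probability all $\theta\in\Theta_n(\varepsilon)$ satisfy
$$\boldsymbol\xi^{\mathrm T}\boldsymbol\varphi\ge\tfrac14\bar v\big(1-e^{\Lambda^*/2}\big)\,n .\tag{9}$$
Given $\delta>0$, inequality (8) and Lemma 2 then force $L\le L_0(\delta)$, with probability at least $1-\delta-o(1)$. Lemma 1 places these $\theta$ in the set $\mathcal C=\{\Lambda\le\Lambda^*/4\}$. Since $\mathcal C$ does not depend on $\delta$, we have $\Theta_n(\varepsilon)\subset\mathcal C$ with high probability.

The closed set $\mathcal C$ avoids $\{gL=0\}$. It is bounded, because
$$\inf_{g\le G}\Lambda(g,L)\ge\log\big(\mathbb E[v\,a(G,L\rho)]/\bar v\big)\to0\qquad(L\to\infty).$$
Hence $0<L_1\le L\le L_2<\infty$ on $\mathcal C$, which proves the claim about $\hat\ell$.

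By (4), $\|\varphi\|_{L_1}^2\le(L_2/L_1)G\|\mathbf y\|^2$. Together with (9) and $\|\boldsymbol\varphi\|\le\|\mathbf y\|$, this verifies the three conditions of Lemma 4 with high probability. The conditions are convex, so they also hold for averages over $\Theta_n(\varepsilon)$. Thus $\hat f$ is inconsistent.

*Part 3.* Let $f_0$ be continuous with compact support, and put
$$\varphi_n=(\kappa\ell_n^d)^{-1}k(\cdot/\ell_n)*f_0,\qquad L_n=n\ell_n^d .$$
Then $\varphi_n\to f_0$ uniformly, and $\|\varphi_n\|_{L_n}^2\le(\kappa\ell_n^d)^{-1}\int f_0^2=o(n)$. At $\theta=(G,L_n)$, the minimizing property of $\hat f_\theta$ gives
$$\mathbf y^{\mathrm T}M\mathbf y/n\le\bar v+\mathbb E(f-f_0)^2(X)+o_P(1).$$
The middle term can be made arbitrarily small, and the log-determinant is $o_P(n)$ by Lemma 2. So the restricted maximizer has $\Lambda_n\le o_P(1)$ and $L\ge L_n\to\infty$. The argument for $L\ge L_0$ in Part 1 used only these two facts, and it gives consistency. ∎

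### C. Proof of Theorem 2

*Part 1.* We first show that $a(g,t)$ is nondecreasing in $t$ and that
$$b(g,t)\ge-\int_0^1\log a(g,ut)\,du .\tag{10}$$
We use the sequential factorization of the likelihood [20]. Take uniform inputs with $\ell^d=t/n$, and let $M^{(j)}$ be the matrix $M$ for the first $j$ points. For a Gaussian vector with covariance $I+gK$, the conditional variance of coordinate $j$ given its predecessors is $1/M^{(j)}_{jj}\in[1,1+g]$. The product of these variances is $\det(I+gK)$.

Put $a_j=\mathbb EM^{(j)}_{jj}$. By exchangeability, $a_j=\mathbb E\operatorname{tr}M^{(j)}/j$, so Lemma 1 gives $a_{\lceil un\rceil}\to a(g,ut)$ for $0<u\le1$. Conditioning on more coordinates reduces the variance, so $a_j$ is nondecreasing in $j$. This proves monotonicity. Jensen's inequality gives $\mathbb E\log\det(I+gK)\ge-\sum_j\log a_j$, and (10) follows by bounded convergence.

Now fix $\theta\in\Theta$, and put $\psi(s)=\log a(g,Ls)$. This function is continuous and nondecreasing. Dropping $f^2c$ in (2) and using (10), we obtain
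$$\Lambda(\theta)\ge\log\mathbb Ee^{\psi(\tilde R)}-\mathbb E\psi(R)\ge\mathbb E\psi(\tilde R)-\mathbb E\psi(R)\ge0 .$$

It remains to exclude equality. The second inequality is strict unless $\psi(\tilde R)$ is almost surely constant. In that case the constant is $\psi(\|\rho\|_\infty)$, since $\mathbb P(\tilde R>s)\ge\mathbb P(R>s)>0$ for all $s<\|\rho\|_\infty$. For $t>0$ the measure $\alpha_t$ has mean one and positive variance, so $a(g,t)>a(g,0)$. Thus $\psi(0)<\psi(\|\rho\|_\infty)$. As $R$ is near zero with positive probability, the third inequality is then strict. Hence $\Lambda>0$ on $\Theta$, and Theorem 1 applies.

*Part 2.* Take $L=1$. The third moment of $\alpha_t$ is bounded for $t\le\|\rho\|_\infty$. Uniformly in such $t$,
$$a=1-g+g^2(1+\kappa_2t)+O(g^3),\qquad b=g-\tfrac12g^2(1+\kappa_2t)+O(g^3).$$
For $f=0$, substitution into (2) gives
$$\Lambda(g,1)=\kappa_2g^2\big(\mathbb E\tilde R-\mathbb ER\big)+O(g^3),$$
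which is negative for small $g$. Since $c\le1$, it stays negative when $\mathbb Ef(X)^2$ is small.

*Part 3.* Let $v_0=v(x_0)=\min v$, and define
$$H(x)=\frac1{v_0}\Big(\frac{v(x)+f(x)^2}{1+g}-v(x)\Big)+\log(1+g).$$
We have $H(x_1)=g(1-v(x_1)/v_0)+O(g^2)$. Fix $g\le G$ with $H(x_1)<0$. Then choose a smooth positive density $\rho_1$ on the cube with $\int H\rho_1<0$.

Let $\nu_\delta$ be a smooth density on the cube, supported within distance $\delta$ of $x_0$. Put $\rho=(1-h)\nu_\delta+h\rho_1$ with $0<h<1$. As $\delta\to0$, the support of $\nu_\delta$ has vanishing volume, so $\rho(X)\to\infty$ in probability for $X\sim\nu_\delta$. Off that support, $\rho=h\rho_1$. By (6), $\Lambda(g,1)$ tends to
$$\log\frac{(1-h)v_0+h\int\big[v\,a(g,h\rho_1)+f^2c(g,h\rho_1)\big]\rho_1}{(1-h)v_0+h\int v\rho_1}+h\int b(g,h\rho_1)\,\rho_1 .$$
By (5), this is $h\int H\rho_1+o(h)$ as $h\to0$. Choosing $h$ small and then $\delta$ small gives $\Lambda(g,1)<0$. ∎

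### D. Proof of Corollary 1

*Part 1.* Let $\Gamma_s$ denote a gamma variable with shape $s$ and unit scale. We have $|X|^2/2\sim\Gamma_{d/2}$, $|\tilde X|^2/2\sim\Gamma_{d/2+q}$ and $-\log U\sim\Gamma_1$. Hence, in distribution,
$$\tilde R=(2\pi)^{-d/2}e^{-\Gamma_{d/2+q}},\qquad R=(2\pi)^{-d/2}e^{-\Gamma_{d/2+1}}.$$
The variable $\Gamma_s$ is stochastically increasing in $s$, so part 1 of Theorem 2 applies if $q\le1$. Also $\mathbb E\tilde R/\mathbb ER=2^{1-q}$, so (3) holds if $q>1$.

*Part 2.* As before, it suffices to find a negative value of $\Lambda$ for $f=0$. Fix $g$. For the squared exponential kernel, any $N$ points in a cube of side $\ell$ satisfy
$$\log\det(I+gK)\le C\log^{d+1}(e^d+N),$$
with $C$ depending only on $g$ and $d$ [21, Theorem 5]. The right side is concave in $N$. Cover $[0,1]^d$ by $(1+o(1))n/t$ such cubes. Fischer's and Jensen's inequalities give
$$b(g,t)\le Ct^{-1}\log^{d+1}(e^d+t).$$

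Let $L\to\infty$, and define $r$ by $L(2\pi)^{-d/2}e^{-r^2/2}=1$. Since $b$ is also bounded,
$$\mathbb E\,b(g,L\rho(X))=O(r^{2d+2})\int\min(\rho,1/L)\,dx=O(r^{3d+2}/L).$$
On the other hand, $\tilde X\sim\mathcal N(w,I_d)$. Projecting onto $w$ gives, for some $\eta>0$ and all large $L$,
$$\mathbb P(L\tilde R\le1)\ge\mathbb P\big(\mathcal N(0,1)\ge r-|w|\big)\ge\eta\,\frac{e^{|w|r}}{rL}.$$
Finally, $a(g,t)\le a(g,1)<1$ for $t\le1$. Using $\log u\le u-1$ in (2), we conclude that
$$\Lambda(g,L)\le-\big(1-a(g,1)\big)\,\eta\,\frac{e^{|w|r}}{rL}+O\Big(\frac{r^{3d+2}}L\Big),$$
which is negative for large $L$. ∎
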